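# Forbidden Subgraphs for Minimum Rank over Finite Fields via Diagonal Imputation

Claude

*Autonomous unpublished manuscript*

## Abstract

The graphs of minimum rank at most $k$ over $\mathbb F_q$ are characterized by finitely many minimal forbidden induced subgraphs. The size of these subgraphs has remained poorly understood. The general bound, $(q^k/2+1)^2$ vertices, dates from 2006, and even for $q=2$ the true maximum is known only for $k\le 3$. This work treats the unspecified diagonal as missing data and imputes it from disjoint groups of *designated vertices*, adapting a device of Ibrahim and Fu from crowdsourcing. Over $\mathbb F_2$, the maximum is shown to be exactly $2k+2$ for every $k$. The same argument gives a linear kernel for computing the minimum rank, and the exact size of the largest obstruction for the subgraph complementation number. Over every other finite field, the maximum is shown to be exponential: it lies between $q^{(1-4/(q+2))k-9}$ and $O(q^k)$.

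## 1 Introduction

A symmetric matrix *fits* a graph $G$ if its nonzero off-diagonal entries are exactly at the edges of $G$. The diagonal is unrestricted. The *minimum rank* $\mathrm{mr}_q(G)$ is the least rank of a matrix over $\mathbb F_q$ that fits $G$. For $q=2$, this parameter also arises in writing a graph as a sum of cliques modulo two [5] and in drawing graphs on non-orientable surfaces [12].

Deleting a vertex cannot increase the minimum rank. Hence the condition $\mathrm{mr}_q(G)\le k$ is described by its *minimal forbidden graphs*, i.e., the graphs that violate it while all their proper induced subgraphs satisfy it. Let $h_q(k)$ be the largest number of vertices of such a graph. Ding and Kotlov [6] proved that
$$h_q(k)\le (q^k/2+1)^2. \tag{1}$$
Barrett, Grout and Loewy [3] later showed that $h_2(3)=8$, where (1) gives 25. To the best of our knowledge, (1) is still the best general bound. Two questions have stayed open.

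1. **The Binary Field.** The known values $4,6,8$ of $h_2(1),h_2(2),h_2(3)$ look linear in $k$, while (1) is exponential. What is $h_2(k)$?
2. **Larger Fields.** Is exponential growth in $k$ ever necessary? If so, is $q^{2k}$ the right order?

### 1.1 Contributions

**Exact Answer over the Binary Field.** We prove that $h_2(k)=2k+2$ for all $k$. The proof is algorithmic. In polynomial time it reduces a graph of minimum rank $r$ to an induced subgraph with at most $4r$ vertices and the same minimum rank.

**Exact Answer for Symmetric Factorization.** One may require the fitting matrix to be $HH^\top$, where $H$ has $k$ columns over $\mathbb F_2$. We show that the largest minimal forbidden graph then has $2k+2$ vertices for odd $k$, and $3k$ vertices for even $k\ge2$.

**Nearly Matching Bounds over Larger Fields.** We replace (1) by $O(q^k)$, which is its square root up to a constant. We also construct minimal forbidden graphs of exponential size for every $q\ge3$. Thus $\mathbb F_2$ is the only finite field with obstructions of polynomial size, and $\log h_q(k)\sim k\log q$ when both $q$ and $k$ grow.

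**Notation.** The symbols are collected in Appendix A.

## 2 Background

### 2.1 Completions and Representations

Let $M$ be a symmetric matrix indexed by a finite set $V$. A *completion* of $M$ is a matrix with the same off-diagonal entries. We write $\mathrm{rk}^*(M)$ for the least rank of a completion. Over $\mathbb F_2$, the matrices that fit $G$ are the completions of its adjacency matrix $A$, so $\mathrm{mr}_2(G)=\mathrm{rk}^*(A)$.

A *representation* of $G$ assigns to each vertex $v$ a vector $x_v$ in a space with a symmetric bilinear form, so that distinct $u,v$ are adjacent exactly when $\langle x_u,x_v\rangle\ne0$. We have $\mathrm{mr}_q(G)\le k$ if and only if $G$ has a representation over $\mathbb F_q$ of dimension at most $k$. After factoring out the radical, the form may be assumed nondegenerate. A vector $x$ is *isotropic* if $\langle x,x\rangle=0$.

### 2.2 Related Work - From Small Ranks to General Bounds

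Barrett, van der Holst and Loewy [4] found the minimal forbidden graphs for $k=2$ over all finite fields. The work in [3] listed the 62 graphs for $q=2$ and $k=3$. Grout [10] described the graphs of bounded minimum rank through polarities of projective spaces. Recently, Alfaro et al. [1] obtained the bound $2k+2$ for a different parameter, the number of vertices minus the zero forcing number. That parameter is only a lower bound on the minimum rank, so their result does not bound $h_q(k)$.

### 2.3 Recent Development - Co-occurrence Imputation

Our starting point is the crowdsourcing method of Ibrahim and Fu [11]. There, the co-occurrences $R_{m,j}$ of pairs of annotators form the blocks of a symmetric low-rank matrix whose diagonal blocks cannot be observed. Two *designated annotators* $\ell$ and $r$ are used to fill them in. In the noiseless case, the rule amounts to
$$R_{m,m}=R_{m,r}R_{\ell,r}^{-1}R_{\ell,m}. \tag{2}$$

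The use of two disjoint full-rank groups goes back at least to Anderson and Rubin [2]. For the real $k$-factor model, Drton, Sturmfels and Sullivant [7] used it to test membership on principal submatrices of order $2k+2$, assuming that certain minors do not vanish. Drton and Xiao [8] removed that assumption for $k\le2$.

**Existence Challenge.** Rule (2) needs each designated group to span the whole row space. A minimal forbidden graph need not contain two such groups. We therefore need a form of (2) that applies without any nondegeneracy assumption.

## 3 Proposed Approach

We ask the designated groups to span only some of the rows, and we impute only the corresponding part of the diagonal. For $T\subseteq V$, let $\rho(T)$ be the rank of the rows $M[T,V]$.

**Definition 1.** Pairwise disjoint sets $P_1,\dots,P_g\subseteq T$ are *designated groups* for $T$ if the rows indexed by each $P_i$ form a basis of the row space of $M[T,V]$. The associated *core* is $L=(V\setminus T)\cup P_1\cup\dots\cup P_g$.

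**Proposition 1.** *Let $P_1,P_2$ be designated groups for $T$, and let $S=V\setminus T$. If $M'$ differs from $M$ only in diagonal entries indexed by $S$, then*
$$\operatorname{rank}M'=\operatorname{rank}M'[S\cup P_1,\,S\cup P_2]. \tag{3}$$
*Consequently, the core $L=S\cup P_1\cup P_2$ satisfies $\mathrm{rk}^*(M[L])=\mathrm{rk}^*(M)$.*

*Proof.* The rows of $M'$ indexed by $T$ are rows of $M$, so they are combinations of the rows in $P_1$. By symmetry, the columns in $T$ are combinations of the columns in $P_2$. Deleting the redundant rows and then the redundant columns gives (3).

Let $N$ be a completion of $M[L]$. Let $M'$ take its diagonal from $N$ on $S$ and from $M$ on $T$. Since $P_1\cap P_2=\emptyset$, the submatrix in (3) has no diagonal entry indexed by $T$, and so it is a submatrix of $N$. Hence $\mathrm{rk}^*(M)\le\operatorname{rank}M'\le\operatorname{rank}N$. The inequality $\mathrm{rk}^*(M[L])\le\mathrm{rk}^*(M)$ is immediate. ∎

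For $T=V$, (3) gives $M=M[V,P_2]\,M[P_1,P_2]^{-1}M[P_1,V]$, which is rule (2). In general, the imputed values on $T$ need not be the only optimal ones, but using them never increases the rank.

### 3.1 Designated Vertices-based Reduction

The set $T$ is supplied by Edmonds' base packing theorem [9]. It states that a finite family $T$ of vectors contains $g$ disjoint bases of its span if and only if
$$|T\setminus T'|\ge g\,(\rho(T)-\rho(T'))\quad\text{for all }T'\subseteq T. \tag{4}$$
Define $\varphi_g(T)=g\rho(T)-|T|$.

**Lemma 1.** *Let $W\subseteq V$, and let $T$ minimize $\varphi_g$ among the subsets of $W$. Then $T$ has $g$ designated groups, and the core has $|V|+\varphi_g(T)$ elements. For $W=V$, this number is at most $g\operatorname{rank}M$.*

*Proof.* Condition (4) says that $\varphi_g(T)\le\varphi_g(T')$, so it holds. The core has $|V|-|T|+g\rho(T)$ elements. The last claim follows from $\varphi_g(T)\le\varphi_g(V)$. ∎

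Combining the two statements yields the first main result.

**Theorem 1.** *Let $k\ge0$, and let $M$ be a symmetric matrix over any field. Then $\mathrm{rk}^*(M)\le k$ if and only if $\mathrm{rk}^*(M[L])\le k$ for all $L\subseteq V$ with $|L|\le2k+2$. Moreover,*
$$h_2(k)=2k+2.$$

The proof is in Appendix B.

**Complexity.** Kogan [12] gave an $n^{O(k)}$-time test for $\mathrm{rk}^*(M)\le k$ over $\mathbb F_2$, and a factor-two approximation. Applying Lemma 1 to his approximate solution gives the following; see Appendix C.

**Corollary 1.** *Let $G$ have $n$ vertices, and let $r=\mathrm{mr}_2(G)$. An induced subgraph with at most $4r$ vertices and minimum rank $r$ can be found in polynomial time. The value $r$ can be computed in time $n^{O(1)}+O(9.5^r)$.*

### 3.2 Symmetric Factorization over the Binary Field

Let $c(G)$ be the least number of columns of a matrix $H$ over $\mathbb F_2$ such that $HH^\top$ fits $G$. Equivalently, $c(G)$ is the least number of cliques whose edge sets sum to $G$ modulo two. This is the *subgraph complementation number* of Buchanan, Purcell and Rombach [5], who showed that $c(G)\le k$ has finitely many minimal forbidden graphs. Here a third designated group is useful, because it forces the imputed entries.

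**Theorem 2.** *Let $k\ge1$. The largest minimal forbidden graph for $c(G)\le k$ has exactly $2k+2$ vertices if $k$ is odd, and exactly $3k$ vertices if $k$ is even.*

The proof is in Appendix D.

### 3.3 Larger Fields

For $q\ge3$, a graph no longer determines the off-diagonal entries of a fitting matrix, so Proposition 1 does not reduce the graph. The next theorem shows that no comparable reduction exists.

**Theorem 3.** *There is an absolute constant $C_0$ such that, for every prime power $q\ge3$ and every $k\ge2$,*
$$q^{\left(1-\frac{4}{q+2}\right)k-9}\;\le\;h_q(k)\;\le\;C_0\,q^k .$$

The proof is in Appendix E. For the upper bound, we show that a large class of twin vertices is nonadjacent to few other classes, and that only few classes can have this property. For the lower bound, we force a set of vertices to occupy every point of a projective space. A second set of vertices makes one point unusable, and the representation has many choices for which point that is.

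**Remark 1.** For fixed $q\ge3$, Theorem 3 places all limit points of $h_q(k)^{1/k}$ in $[q^{(q-2)/(q+2)},\,q]$. The left endpoint exceeds both $1$ and $q-4\ln q$. We do not determine the exact base.

## 4 Comparison with Known Cases

The table compares Theorem 1 with the earlier results over $\mathbb F_2$. It agrees with the three known values, and its proof does not use them.

| $k$ | 1 | 2 | 3 | 4 | 5 | 10 |
|---|---|---|---|---|---|---|
| Upper bound (1) | 4 | 9 | 25 | 81 | 289 | 263,169 |
| Known exact value [3, 4] | 4 | 6 | 8 | – | – | – |
| Theorem 1 | 4 | 6 | 8 | 10 | 12 | 22 |

## 5 Conclusion

We determined the largest order of a minimal forbidden graph for binary minimum rank and for the subgraph complementation number. Both results follow from a partial form of designated-annotator imputation, with the designated groups chosen by base packing. For every other finite field, we showed that the largest order is $q^{\Theta(k)}$, with an exponent that is asymptotically sharp as $q$ and $k$ grow. The exact base of the exponential for a fixed $q\ge3$ remains open.

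## Appendix A: Notation

| Notation | Definition |
|---|---|
| $M[S,T]$ | submatrix with rows $S$ and columns $T$ |
| $M[S]$ | principal submatrix $M[S,S]$ |
| $x\cdot x'$ | standard dot product |
| $[x]$ | projective point spanned by $x\ne0$ |
| $p_d$ | $(q^d-1)/(q-1)$, the number of projective points of $\mathbb F_q^d$ |
| $U^\perp$, $Y^*$ | orthogonal space of $U$, dual space of $Y$ |
| $I$, $J$, $e_1$ | identity matrix, all-one matrix, first unit vector |

All constants in $O(\cdot)$ are absolute.

## Appendix B: Proof of Theorem 1

The "only if" direction is clear. For the converse, suppose that $\mathrm{rk}^*(M)>k$ while every proper principal submatrix has $\mathrm{rk}^*\le k$. We must show that $n=|V|\le2k+2$. Assume that $n\ge2k+3$.

Fix $v\in V$ and put $W=V\setminus\{v\}$. Change the diagonal of $M$ so that $\operatorname{rank}M[W]\le k$. The matrix $M[W,V]$ has one more column than $M[W]$, so $\rho(W)\le k+1$. Therefore
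$$\varphi_2(W)\le 2k+2-(n-1)\le0. \tag{5}$$

Let $T$ minimize $\varphi_2$ among the subsets of $W$. By Lemma 1 and Proposition 1, there is a core $L$ with $|L|=n+\varphi_2(T)$ and $\mathrm{rk}^*(M[L])>k$. Minimality forces $L=V$, so $\varphi_2(T)=0$. Hence equality holds throughout (5). This means that $n=2k+3$, that $\rho(W)=k+1$, and that $W$ is itself a minimizer.

By Lemma 1, $W$ has designated groups $P_1,P_2$, each of size $k+1$. The matrix $M[P_1,V]$ has rank $k+1$, and its columns in $W$ are combinations of those in $P_2$. Thus $M[P_1,P_2\cup\{v\}]$ has rank $k+1$, and it contains a nonsingular submatrix of order $k+1$. This submatrix uses no diagonal entry of $M$ and involves only $2k+2<n$ indices. So a proper principal submatrix has $\mathrm{rk}^*>k$, a contradiction.

Taking $M$ to be an adjacency matrix gives $h_2(k)\le2k+2$. For the reverse inequality, take $k+1$ disjoint edges. Minimum rank is additive over components, so this graph has minimum rank $k+1$. Deleting any vertex lowers it to $k$. ∎

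## Appendix C: Proof of Corollary 1

We first recall Kogan's approximation. Choose the diagonal entries one at a time so that every leading principal minor equals 1. This is possible because each such minor is an affine function of its last diagonal entry, with the previous minor as the slope. We obtain a nonsingular matrix $B$ that fits $G$.

An optimal matrix $M^\star$ has rank $r$, so it differs from $B$ in at least $n-r$ diagonal positions. It therefore differs from $M=B+I$ in at most $r$ positions, and $\operatorname{rank}M\le2r$.

Lemma 1 and Proposition 1 now give a core $L$ with $|L|\le4r$ and $\mathrm{mr}_2(G[L])=r$. The function $\varphi_2$ is submodular, so the core is found in polynomial time by submodular minimization and matroid partitioning [14].

For $j=0,1,\dots$, try all ways of flipping $j$ diagonal entries of $M[L]$. Stop after the first round $j$ in which the best rank seen is at most $j$. No completion has rank below $r$, and $M^\star[L]$ is seen by round $r$. The search thus stops at round $r$ with value $r$. It examines at most $\sum_{j\le r}\binom{4r}{j}\le(256/27)^r$ matrices, and $256/27<9.5$. ∎

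## Appendix D: Proof of Theorem 2

We use the following result [13]. Let $M\neq0$ be a symmetric matrix of rank $r$ over $\mathbb F_2$. The least number of columns in a factorization $M=HH^\top$ is $r$ if $M$ has a nonzero diagonal entry, and $r+1$ otherwise. In the second case $M$ is alternating, so $r$ is even.

**Upper bound.** Let $G$ be minimal with $c(G)>k$. Since $c\ge\mathrm{mr}_2$, Theorem 1 gives $|V|\le2k+2$ whenever $\mathrm{mr}_2(G)>k$.

Suppose instead that $\mathrm{mr}_2(G)\le k$. By the quoted result, every fitting matrix of rank at most $k$ has rank exactly $k$ and zero diagonal. So the adjacency matrix $A$ is the only such matrix, and $k$ is even.

Apply Lemma 1 to $A$ with $g=3$ and $W=V$. We obtain $T$, groups $P_1,P_2,P_3$, and a core $L$ with $|L|\le3k$. Put $S=V\setminus T$. By (3), $A[L]$ has rank $k$. We claim that every completion $N$ of $A[L]$ of rank at most $k$ equals $A[L]$.

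Let $A'$ be $A$ with its diagonal on $S$ taken from $N$. By (3), $\operatorname{rank}A'\le\operatorname{rank}N\le k$, so $A'=A$. Thus $N$ has zero diagonal on $S$.

Next, let $u\in P_3$, and consider rows $S\cup P_1\cup\{u\}$ and columns $S\cup P_2\cup\{u\}$. By (3), this submatrix of $A$ has rank $k$ both with and without its row and column $u$. Changing the entry $(u,u)$ would therefore raise its rank to $k+1$. The corresponding submatrix of $N$ can differ only in that entry, so $N_{uu}=0$. The same holds for $u\in P_1\cup P_2$, which proves the claim.

It follows that $c(G[L])>k$. Hence $L=V$ and $|V|\le3k$. For even $k\ge2$ we have $2k+2\le3k$, so the upper bound holds in all cases.

**Sharpness.** For odd $k$, take $k+1$ disjoint edges. For even $k$, take $k/2$ disjoint copies of $K_{3,3}$. Then $A$ has rank $k$, and $V$ splits into three designated groups, each with one vertex from every side of every copy. The preceding argument with $S=\emptyset$ shows that $A$ is the only fitting matrix of rank at most $k$. Hence $c(G)>k$.

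Deleting a vertex turns one copy into $K_{2,3}$. Represent its small side by $(1,0)$ and $(0,1)$, and each vertex of its large side by $(1,1)$. Together with the adjacency matrices of the other copies, this gives a fitting matrix of rank $k$ with a nonzero diagonal entry. So every vertex-deleted subgraph has $c\le k$. ∎

## Appendix E: Proof of Theorem 3

The three lemmas used below are proved in Appendix F.

### E.1 The Upper Bound

We need a standard eigenvalue estimate for polarity graphs.

**Lemma 2.** *Let $d\ge2$. Let $X$ be a set of nonzero, pairwise nonproportional vectors in a nondegenerate space of dimension at most $d$ over $\mathbb F_q$. Suppose that each member is orthogonal to at most $\Delta$ members, possibly including itself. Then $|X|\le(q+1)(\Delta+q^{d/2-1})$.*

Let $G$ be a minimal forbidden graph. Two vertices are *twins* if every other vertex is adjacent to both or to neither. This is an equivalence relation, and each class is a clique or an independent set.

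For each class $C$, fix $u_C\in C$ and a nondegenerate representation of $G-u_C$ of dimension at most $k$. Let $U$ be the span of the vectors of $C\setminus\{u_C\}$, and let $d=d(C)=\dim U$.

**Size of a class.** No vector of $C\setminus\{u_C\}$ can be reused for $u_C$, since that would represent $G$. Suppose that $|C|\ge3$.

- If $C$ is independent, these vectors must be non-isotropic. They are pairwise orthogonal, so $|C|=d+1$.
- If $C$ is a clique, they must be isotropic. They are pairwise non-orthogonal, so their images in $U/(U\cap U^\perp)$ are nonzero and pairwise nonproportional. Thus $d\ge2$, and Lemma 2 applies with $\Delta=1$.

In all cases, $|C|=O(q^{d/2})$.

**Number of classes.** Consider the vertices outside $C$ that are not adjacent to $C$. Their vectors lie in $U^\perp$, which has dimension at most $k-d$. Two of them whose vectors have the same span are twins in $G$. So $C$ is nonadjacent to at most $p_{k-d}+1$ other classes.

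Let $n_d$ be the number of classes with $d(C)=d$, and choose one vertex from each. Fix a vertex $v$ and a nondegenerate representation of $G-v$ of dimension at most $k$. Two vertices with the same adjacency to $v$, whose vectors have the same span, are twins. Hence at least $(n_d-3)/2$ of the chosen vertices have nonzero, pairwise nonproportional vectors. Lemma 2 with $\Delta=p_{k-d}+2$ gives
$$n_d\le3+2(q+1)\left(p_{k-d}+2+q^{k/2-1}\right)=O(q^{k-d}+q^{k/2}).$$
Summing over $d$,
$$|V(G)|\le\sum_{d=0}^kO\!\left(q^{k-d/2}+q^{(k+d)/2}\right)=O(q^k).$$

### E.2 The Lower Bound

A *pattern* is a graph in which loops are allowed. Its representations must also respect the diagonal: $\langle x_v,x_v\rangle\neq0$ exactly when $v$ has a loop.

**Lemma 3.** *Let $\Pi$ be a pattern with no representation of dimension at most $k$. Let $Z$ be a set of vertices such that $\Pi-z$ has such a representation for each $z\in Z$. Then $h_q(k)\ge|Z|$.*

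Put $\varepsilon=k-4k/(q+2)-9$. We may assume that $\varepsilon>0$, since otherwise the bound is trivial. Set
$$t=\left\lceil\frac{k-4}{q+2}\right\rceil,\qquad r=k-4t-2 .$$
Then $t\ge1$, $\;r-3>\varepsilon$, and $r-1\le t(q-2)+1$. It suffices to construct $\Pi$ with $|Z|\ge q^{r-3}$.

Let $Y=\mathbb F_q^{2t+1}$, with coordinate functions $u_1,w_1,\dots,u_t,w_t,s$. Define $tq+1$ linear forms on $Y$ by
$$\lambda_{i,c}=w_i+cu_i\quad(1\le i\le t,\ c\in\mathbb F_q),\qquad\lambda_0=u_1+\dots+u_t .$$
Let $\Omega$ be their index set, and let $\lambda:Y\to\mathbb F_q^\Omega$ be the resulting map.

**Lemma 4.** *If $b\in\mathbb F_q^\Omega$ and $b\notin\lambda(Y)$, then $b+\lambda(y)$ has no zero entry for some $y\in Y$.*

The subspace $\lambda(Y)$ has codimension at least $t(q-2)+1\ge r-1$. So there is a linear map $\ell:\mathbb F_q^r\to\mathbb F_q^\Omega$ whose kernel is spanned by $e_1$ and whose image meets $\lambda(Y)$ only in $0$. Write $\ell(x)_j=\ell_j\cdot x$ for $j\in\Omega$.

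**The pattern.** Equip the $k$-dimensional space $\mathbb F_q^r\oplus Y\oplus Y^*$ with the form
$$\langle(x,y,\mu),(x',y',\mu')\rangle=x\cdot x'+\mu(y')+\mu'(y).$$
The *auxiliary vertices* of $\Pi$ are the following vectors. Their edges and loops are given by the nonzero inner products.

- *Frames* have the form $(0,y,0)$, where the unlisted coordinates of $y$ are zero. The frame $f_{i,c}$ has $u_i=1$ and $w_i=-c$, for $c\in\mathbb F_q$. The frame $f_{i,\infty}$ has $w_i=1$. The frame $f_*$ has $s=1$.
- *Tests* are $\tau_j=(\ell_j,0,\lambda_j)$, for $j\in\Omega$.
- *Markers* are $a_1=(0,0,s)$ and $a_2=(e_1,0,s)$.

In addition, $\Pi$ has a *point vertex* for each projective point $[x]$ of $\mathbb F_q^r$. Point vertices $[x]$ and $[x']$, equal or not, are adjacent when $x\cdot x'\ne0$. Each point vertex is adjacent to all tests and both markers, and to no frame.

**Step 1: $\Pi$ has no representation of dimension at most $k$.** Suppose that it has a nondegenerate one, and use the names of the vertices for their vectors. The form vanishes on the span $Y'$ of the frames. Pair the vectors
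$$f_{i,0},\ f_{i,1}\ \ (1\le i\le t),\qquad f_* \tag{6}$$
with $\tau_{i,1},\tau_{i,0}$ and $a_1$, respectively. By the pattern, the matrix of inner products is diagonal and nonsingular. Hence $\dim Y'\ge2t+1$, and
$$\dim(Y'^\perp/Y')\le k-2\dim Y'\le r .$$

The point vertices lie in $Y'^\perp$, and the form descends to $Y'^\perp/Y'$. Their neighborhoods among the point vertices are nonempty and pairwise distinct. So they give $p_r$ distinct projective points of this quotient. It follows that the quotient has dimension $r$, that (6) is a basis of $Y'$, and that every projective point of the quotient comes from a point vertex.

We next show that every $y\in Y'$ is orthogonal to some test. Let $Y_i$ be the span of $f_{i,0}$ and $f_{i,1}$. Each $f_{i,c}$ with $c\in\mathbb F_q\cup\{\infty\}$ is orthogonal to $a_1$, and to $\tau_{i',0}$ and $\tau_{i',1}$ for $i'\ne i$. Hence it lies in $Y_i$. These $q+1$ frames have distinct nonempty neighborhoods, so they give all projective points of $Y_i$.

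Write $y=\sum_iy_i+\beta f_*$ with $y_i\in Y_i$. Then $\langle y,\tau_{i,c}\rangle=\langle y_i,\tau_{i,c}\rangle$, and $f_{i,c}\perp\tau_{i,c}$. If none of these inner products vanishes, each $y_i$ must be a multiple of $f_{i,\infty}$. In that case $y\perp\tau_0$, as required.

Finally, choose $\alpha\neq0$ such that $a=a_1-\alpha a_2$ is orthogonal to $f_*$. Both markers are orthogonal to the other frames and to all tests. So $a\in Y'^\perp$, and $a$ is orthogonal to all tests.

Suppose that $a\in Y'$. Orthogonality to the tests gives $a=\beta f_*$, and $\langle a,a_1\rangle=0$ gives $\beta=0$. This contradicts $\langle a,a_2\rangle=-\alpha\langle a_2,a_2\rangle\ne0$.

Thus $a\notin Y'$, and some point vertex has the form $\gamma a+y$ with $y\in Y'$. This vertex is orthogonal to a test, contrary to the definition of $\Pi$.

**Step 2: Many point vertices are essential.** Let $z\in\mathbb F_q^r$ satisfy $z\cdot z=1$ and $z_1\ne1$. Put $\delta=e_1-z$. Then $\delta\cdot e_1\neq0$ and $\delta\cdot\delta=2\,\delta\cdot e_1$. Hence, in every characteristic, the map
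$$\sigma(x)=x-\frac{\delta\cdot x}{\delta\cdot e_1}\,\delta$$
preserves the dot product and sends $e_1$ to $z$. Apply $\sigma$ to the first component of each auxiliary vector in the definition of $\Pi$. Their mutual inner products do not change.

For $[x]\ne[z]$, we have $\ell(\sigma^{-1}x)\notin\lambda(Y)$. By Lemma 4, there is $y_x\in Y$ such that $\ell(\sigma^{-1}x)+\lambda(y_x)$ has no zero entry. The map $\lambda$ does not involve $s$, and $q\ge3$. So we may also require that $s(y_x)\notin\{0,-z\cdot x\}$.

Assign $(x,y_x,0)$ to $[x]$. This vector is orthogonal to every frame, and to no test or marker. Inner products of point vertices equal $x\cdot x'$. We have obtained a $k$-dimensional representation of $\Pi-[z]$.

It remains to count the points $[z]$. Every element of a finite field is a sum of two squares. Hence any $z_1\ne1$ and any $z_4,\dots,z_r$ extend to a vector with $z\cdot z=1$. At most two such vectors span the same point. This gives at least $(q-1)q^{r-3}/2\ge q^{r-3}$ points, and Lemma 3 completes the proof. ∎

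## Appendix F: Proofs of Lemmas 2–4

**Proof of Lemma 2.** By adding an orthogonal summand, we may assume that the dimension is $d$. Let $B$ be the real $0/1$ matrix that records orthogonality of projective points. It is symmetric and has row sums $p_{d-1}$. Two distinct hyperplanes share $p_{d-2}$ points, so
$$B^2=q^{d-2}I+p_{d-2}J.$$
The eigenvalues of $B$ on the orthogonal complement of the all-one vector are therefore $\pm q^{d/2-1}$. For the indicator vector $\mathbf 1_X$, we get
$$\Delta|X|\ \ge\ \mathbf 1_X^\top B\,\mathbf 1_X\ \ge\ \frac{p_{d-1}}{p_d}|X|^2-q^{d/2-1}|X| .$$
The claim follows from $p_d\le(q+1)p_{d-1}$. ∎

**Proof of Lemma 3.** Replace each vertex of $\Pi$ by $q^k+1$ copies. The copies form a clique if the vertex has a loop, and an independent set otherwise. Copies of distinct vertices are adjacent as in $\Pi$. Call the resulting simple graph $G$.

In a representation of $G$ of dimension at most $k$, two copies of each vertex would share a vector. These shared vectors would represent $\Pi$. Hence $\mathrm{mr}_q(G)>k$, and $G$ contains a minimal forbidden induced subgraph.

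For $z\in Z$, deleting all copies of $z$ leaves a graph of minimum rank at most $k$. So that subgraph contains a copy of every $z\in Z$. ∎

**Proof of Lemma 4.** Call a value of $u_i$ *admissible* if the map $c\mapsto b_{i,c}+cu_i$ is not injective. Such a map omits a value. So $w_i$ can then be chosen with $b_{i,c}+cu_i+w_i\ne0$ for all $c$.

The admissible values are the negatives of the difference quotients of $c\mapsto b_{i,c}$. Thus each $i$ has at least one, and it has exactly one only if this function is affine.

If some $i$ has two admissible values, we can choose admissible $u_1,\dots,u_t$ with $b_0+\sum_iu_i\ne0$. Otherwise, $b_{i,c}=\alpha_ic+\beta_i$ for all $i$ and $c$, and we take $u_i=-\alpha_i$. Then $b_0+\sum_iu_i=b_0-\sum_i\alpha_i$, which is nonzero because $b\notin\lambda(Y)$. ∎
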